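# A Two-Thirds Law for Learning from Projected Gradient Descent Solver Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping the last $k+1$ iterates of each solver run enlarges a training set at no cost, but the generalization bound of Li and Beeson for such data decays only with the number $N$ of runs. We determine how much of the missing factor $k+1$ can be recovered. The answer depends on the ratio of the radius $r$ of the collected paths to the spread $s$ of the iterates. For every family of box-constrained quadratic programs with high-dimensional spread, and a suitably scaled two-layer model, the generalization gap is at least of order $s/\sqrt{Nm}$, where $m=\min\{k+1,\,1+(r/s)^{2/3}\}$. For all $k$, $r$, and $s$, we construct a family that attains this rate for every $N$ at low diffusion noise. Both results extend to discounted losses. The construction also shows that any data set can be written into the iterates of a single run.

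## 1 Introduction

Generative models can supply initial guesses for parametric optimization, but each converged solution in the training set costs a solver run. The GLENS method [8] therefore also trains on the iterates that precede convergence. Li and Beeson [7] analyze this strategy for projected gradient descent (PGD) on one-sided box-constrained quadratic programs (QPs). They prove a generalization bound of order $N^{-1/2}$ for a two-layer diffusion model trained on $N$ runs.

Their proof counts each run as one sample, and they leave the dependence among iterates to future work. If the iterates behaved like independent samples, $N$ would become $N(k+1)$. A worst-case example says little about this possibility, since a run that barely moves is clearly worth one sample. We ask instead how large the gain can be on the most favorable family of QPs.

We answer this question with three results. First, every PGD path of radius $r$ lies within root-mean-square distance $O(rp^{-3/2})$ of a subspace of dimension $O(p)$, regardless of its length, dimension, or condition number. Second, this gives a lower bound on the generalization gap of each individual family with high-dimensional spread $s$. Without discounting, a run is worth at most a constant times

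$$\min\{k+1,\ 1+(r/s)^{2/3}\}$$

samples. Third, we construct QPs that attain this value. Thus the full factor $k+1$ is available, but only on paths whose radius is at least of order $k^{3/2}s$.

Section 2 fixes the setting, and Section 3 studies the geometry of the iterates. Section 4 proves the lower bound, and Section 5 gives the matching examples. Sections 6 and 7 discuss the consequences and the remaining questions.

## 2 Setting and Background

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\lesssim_K$ hides a constant depending only on $K$.

### 2.1 Quadratic Programs and Solver Runs

As in [7], the problem with parameter $\theta=(Q,b,u)$ and $Q\succ0$ is

$$\min_{x\in\mathbb R^d}\ \tfrac12x^TQx-b^Tx\quad\text{subject to}\quad x\in\mathcal C:=\{x: x\le u\}.\tag{1}$$

Its minimizer is $x^*$. PGD applies $T(x)=P_{\mathcal C}(x-\eta(Qx-b))$ with $\eta=2/(\lambda_{\max}+\lambda_{\min})$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $Q$. It contracts toward $x^*$ with factor $\rho=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$.

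A run starts from a feasible $x^0$ and stops at the first $n$ with $\|x^n-x^{n-1}\|\le\epsilon_{\rm tol}$. Its *$k$-neighborhood path* consists of $x_j:=x^{n-j}$ for $j=0,\dots,k$. A *family* is a distribution of $(\theta,x^0)$ for which $n\ge k$ almost surely.

### 2.2 Diffusion Loss and Generalization Gap

We fix a diffusion step with embedding $\tau$, signal level $\alpha\in(0,1)$, and noise level $\sigma=\sqrt{1-\alpha^2}$. The model inputs are

$$z_j=(\tilde x_j,\theta,\tau),\qquad \tilde x_j=\alpha x_j+\sigma\epsilon_j .$$

The noises are i.i.d., centered, and independent of the run, with covariance at most $I$. As in [7], they satisfy $\|\epsilon_j\|\le\sqrt d$. The predictors are two-layer networks of arbitrary width,

$$\mathcal G=\Big\{z\mapsto\sum_\nu a_\nu\psi(w_\nu^Tz):\ \sum_\nu\|a_\nu\|\le A,\ \|w_\nu\|\le W\Big\}.$$

We take $\psi(t)=t_+-(t-1)_+$, which meets the conditions of [7].

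For a discount $\gamma\in(0,1]$, let $k_\gamma=\sum_{j=0}^k\gamma^j$ and $\omega_j=\gamma^j/k_\gamma$. The loss of $g$ on a run is $\sum_j\omega_j\|g(z_j)-\epsilon_j\|$. This is the loss of [7] multiplied by $(k+1)/k_\gamma$, so that the weights sum to one. Let $\mathcal E(g)$ be its expectation and $\widehat{\mathcal E}(g)$ its average over $N$ independent runs. The quantity bounded in [7, Theorem 3] is the gap

$$\Delta_N=\sup_{g\in\mathcal G}\big(\mathcal E(g)-\widehat{\mathcal E}(g)\big).$$

Inside expectations, $x$, $\tilde x$, and $\epsilon$ without an index refer to an independent random index $j$ drawn with probabilities $\omega_j$.

## 3 Geometry of Solver-Iterate Data

A lower bound requires some variation among runs. We measure it alongside the size of the paths.

**Definition 1 (Radius, spread, and effective length).** A family has *radius at most $r$* if $\mathbb E\|x_k-x^*\|^2\le r^2$. It has *spread $s>0$ with parameters $(D,K)$*, where $D\le d$, if some linear map $\Pi:\mathbb R^d\to\mathbb R^D$ with $\|\Pi\|\le1$ satisfies

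$$\mathbb E\|\Pi x\|=s,\qquad \mathbb E\,(\Pi x)(\Pi x)^T\preceq \frac{Ks^2}{D}I.\tag{2}$$

The *effective length* is

$$m=\min\Big\{k_\gamma,\ 1+\Big(\frac{k_\gamma}{k+1}\cdot\frac rs\Big)^{2/3}\Big\}.\tag{3}$$

Condition (2) says that the iterates have a component of size $s$ that is distributed roughly evenly over $D$ directions. Taking traces shows that $K\ge1$. Any uniform bound on the neighborhood radius $r_k(\theta)$ of [7] is a valid choice of $r$. The analysis in [7] uses $r_k$ only as an upper bound on $\|x_k-x^*\|$.

Contraction alone allows $k+1$ orthogonal iterates of comparable size, as a slightly damped cyclic shift shows. PGD is more rigid, although its iterates may oscillate. Following a familiar idea for symmetric networks [5], we remove the oscillation by taking two steps at a time. The resulting estimates are discrete relatives of Brézis's energy estimate for gradient flows [3] and of Savaré's regularity of order $3/2$ for evolution inequalities [12].

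**Lemma 1 (Two-step regularity).** *Let $y_0\in\mathcal C$, $y_n=T^{2n}(y_0)$, and $\delta_n=\|y_n-y_{n+1}\|^2$. Then $\delta_n$ is nonincreasing and*

$$\sum_{n\ge0}(2n+1)\delta_n\le19\|y_0-x^*\|^2.\tag{4}$$

*Moreover, there are vectors $\xi_a$ such that, for all $1\le a\le n$,*

$$\|y_n-y_a+(n-a)\xi_a\|^2\le2(n-a)^2(\delta_{a-1}-\delta_n).\tag{5}$$

*Proof.* The matrix $H=I-\eta Q$ is symmetric with $\|H\|\le1$. The function $\varphi(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,\mathcal C)^2$ is convex with gradient $P_{\mathcal C}$. Hence

$$G(x)=\varphi(Hx+\eta b)+\eta b^Tx$$

is convex, its gradient $HT(x)+\eta b$ is $1$-Lipschitz, and $T^2=P_{\mathcal C}\circ\nabla G$. The function $F(x)=\frac12\|x\|^2-G(x)$ is then also convex with $1$-Lipschitz gradient. Thus $T^2$ is a unit PGD step for $F$, and its fixed point $x^*$ minimizes $F$ on $\mathcal C$.

Set $\xi_n=\nabla G(y_{n-1})-\nabla G(y_n)$. Since $P_{\mathcal C}$ and $\nabla G$ are nonexpansive,

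$$\delta_n\le\|\xi_n\|^2\le\delta_{n-1}.$$

The vector $\xi_n-\nabla F(y_n)=\nabla G(y_{n-1})-y_n$ is normal to $\mathcal C$ at $y_n$. The standard lower bound for smooth convex functions [11, Theorem 2.1.5] therefore gives, for $y\in\mathcal C$,

$$F(y)\ge F(y_n)+\langle\xi_n,y-y_n\rangle+\tfrac12\|\nabla F(y)-\nabla F(y_n)\|^2.\tag{6}$$

For $y=y_{n-1}$, the gradient difference is $y_{n-1}-y_n-\xi_n$, so

$$F(y_{n-1})-F(y_n)\ge\tfrac12\delta_{n-1}+\tfrac12\|\xi_n\|^2\ge\delta_n.\tag{7}$$

By (6) and (7),

$$\langle\xi_a,y_a-y_n\rangle\ge F(y_a)-F(y_n)\ge(n-a)\delta_n.$$

Both $\|y_a-y_n\|^2$ and $(n-a)^2\|\xi_a\|^2$ are at most $(n-a)^2\delta_{a-1}$. Expanding the square proves (5).

The usual PGD inequality [1, Lemma 2.3] is

$$F(y_n)-F(x^*)\le\tfrac12\|y_{n-1}-x^*\|^2-\tfrac12\|y_n-x^*\|^2.$$

By (7), its left side is at least $\sum_{l>n}\delta_l$. Summing over $n\ge1$ gives $\sum_{l\ge2}(l-1)\delta_l\le\frac12\|y_0-x^*\|^2$. Now (4) follows from $2l+1\le5(l-1)$ for $l\ge2$ and $\delta_1\le\delta_0\le4\|y_0-x^*\|^2$. ∎

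**Theorem 1 (Low-dimensional paths).** *Let $x^0,\dots,x^k$ be consecutive feasible PGD iterates for (1). For all integers $p\ge1$ and $1\le L\le k+1$, there is a subspace $V$ with $\dim V\le8p$ such that*

$$\Big(\frac1L\sum_{q=k-L+1}^k\operatorname{dist}(x^q,V)^2\Big)^{1/2}\lesssim\frac{L}{k+1}\cdot\frac{\|x^0-x^*\|}{p^{3/2}}.$$

*Proof.* Continue the iteration indefinitely, and treat $y_n=x^{2n}$ and $y_n=x^{2n+1}$ separately. Put $r_0=\|x^0-x^*\|$, $\bar n=(k+1)/2$, and $\lambda=L^3/(p^3\bar n^2)$. Partition the nonnegative integers into the blocks

$$I_l=\{n:\lambda l^3\le n<\lambda(l+1)^3\},\qquad l\ge0.$$

On $I_0$, use the span of $y_0$ and $x^*$. The sum of squared distances to it is at most $\lambda r_0^2$.

On a nonempty block $I_l=\{a,\dots,a'\}$ with $l\ge1$, use the span of $y_a$ and $\xi_a$. Here $(a'-a)^3\le(7\lambda l^2)^3\le343\lambda a^2$. By (5), the sum of squared distances is at most

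$$2(a'-a)^3(\delta_{a-1}-\delta_{a'})\le686\lambda\sum_{n\in I_l}n^2(\delta_{n-1}-\delta_n).$$

Summation by parts and (4) bound the total over all blocks by $O(\lambda r_0^2)$.

The last $L$ iterates have indices with $0\le\bar n-n\le L$, and hence $\bar n^{1/3}-n^{1/3}\le L\bar n^{-2/3}=p\lambda^{1/3}$. They meet at most $p+1$ blocks of each sequence. Let $V$ be the sum of the corresponding spans. Then $\dim V\le4(p+1)\le 8p$, and the mean squared distance is $O(\lambda r_0^2/L)$, as claimed. ∎

## 4 A Generalization Lower Bound for Every Family

Mixing arguments recover an effective sample size from a stationary sequence [9], but a converging solver run is not stationary. Tu, Frostig, and Soltanolkotabi [13] show that many trajectories can be as useful as independent samples in well-specified linear regression, where the label noise is fresh at each step. Lower bounds for norm-bounded networks [6] concern worst-case inputs, whereas we must handle a given family. We use the idea behind tracing attacks [4], and build from the training set a statistic that is larger on training runs than on fresh runs.

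**Assumption 1 (Model scale).** The noise level satisfies $\sigma\sqrt d\le\alpha s/32$. There is a number $R$ with $\|\Pi\tilde x\|\le R$ almost surely and

$$WR\le1,\qquad R\le\|\tau\|,\qquad AWR\ge6\sqrt d.$$

The first displayed condition prevents saturation on $\Pi\tilde x$. The second lets the embedding act as a bias, and the third lets the network produce outputs as long as the noise.

**Theorem 2 (Lower bound).** *For every $K$ there is a constant $C_K$ with the following property. Consider any family with radius at most $r$ and spread $s$ with parameters $(D,K)$, where $D\ge C_Km$. Under Assumption 1, for every $N\ge1$,*

$$\mathbb E\Delta_N\gtrsim_K\frac{AW\alpha s}{\sqrt{Nm}}.$$

*Proof.* **Step 1: one projection per run.** We assign to each run an orthogonal projection $P$ on $\mathbb R^D$ such that

$$\operatorname{rank}P\le M,\qquad \mathbb E\|(I-P)\Pi x\|\le s/32,\tag{8}$$

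where $M\lesssim_Km$ is deterministic.

Let $L=\min\{k+1,\lceil2^{12}Kk_\gamma\rceil\}$. If $L\le k$, then $\sum_{j\ge L}\omega_j\le\gamma^L\le k_\gamma/L\le2^{-12}/K$. By (2) and Cauchy–Schwarz, the indices $j\ge L$ contribute at most $s/64$ to the expectation in (8), for any $P$.

For $j<L$ we use $\omega_j\le1/k_\gamma\lesssim_K1/L$. Theorem 1 gives a subspace $V$, depending on the run, with

$$\mathbb E\sum_{j<L}\omega_j\operatorname{dist}(x_j,V)\lesssim_K\frac{k_\gamma}{k+1}\cdot\frac r{p^{3/2}}.$$

This is at most $s/64$ for some $p\lesssim_K1+\big(k_\gamma r/((k+1)s)\big)^{2/3}$. Alternatively, the span of $x_0,\dots,x_{L-1}$ has zero error and dimension $\lesssim_K k_\gamma$. Take the choice with the smaller dimension bound, and let $P$ project onto $\Pi V$. This proves (8).

Let $v=\Pi\tilde x/(\alpha s)$. Conditions (2) and (8), the bound on $\sigma$, and Jensen's inequality give

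$$1\le\mathbb E\|v\|\le2,\qquad\mathbb Evv^T\preceq\frac{2K}DI,\qquad\mathbb E\|(I-P)v\|\le\frac1{16}.\tag{9}$$

Choose $C_K$ so that $\kappa:=\sqrt{2KM/D}\le1/64$, and set

$$\lambda=64\kappa\sqrt N,\qquad\Lambda^2=\lambda^2D+NM=(2^{13}K+1)NM.$$

**Step 2: test networks.** For a $D\times D$ matrix $B$, let $\mu(B)=\max\{\Lambda,\|B\|_F\}$ and

$$g_B(z)=\frac{AW}6\Big(3R-\frac{\|B\Pi\tilde x\|}{\mu(B)}\Big)\mathbf e_1.$$

The constant term is one neuron acting on $\tau$, with output weight $A/2$. For the second term, put $B'=B/\mu(B)$, let $\xi$ be standard Gaussian, and set $w_\xi=W\Pi^TB'^T\xi/\|B'^T\xi\|$, with $0/0=0$. Since $|w_\xi^T\tilde x|\le WR\le1$,

$$W\|B'\Pi\tilde x\|=\sqrt{\pi/2}\ \mathbb E_\xi\Big[\|B'^T\xi\|\big(\psi(w_\xi^T\tilde x)+\psi(-w_\xi^T\tilde x)\big)\Big].$$

As $\mathbb E\|B'^T\xi\|\le1$, the second term uses total output weight below $A/2$. Hence $g_B$ is a uniform limit of networks in $\mathcal G$ on the inputs, and $\Delta_N\ge\mathcal E(g_B)-\widehat{\mathcal E}(g_B)$ for all $B$.

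The coefficient of $\mathbf e_1$ in $g_B$ is at least $AWR/3\ge2\sqrt d$. For $t\ge2\sqrt d$, the derivative of $t\mapsto\|t\mathbf e_1-\epsilon\|$ lies in $[\frac12,1]$.

**Step 3: replacing one run.** Let $P_1,\dots,P_N$ belong to the training runs and $P_0$ to an independent run. Define

$$B=\lambda I+\sum_{i=1}^N(P_i-\mathbb EP),\qquad\tilde B=B-P_1+P_0,\qquad\tilde S=\tilde B-\lambda I.$$

From now on, $v$, $z$, and $\epsilon$ come from run 1. The matrix $\tilde B$ has the law of $B$ and is independent of this run. By symmetry among the runs and Step 2,

$$\mathbb E\Delta_N\ge\mathbb E\big[\|g_{\tilde B}(z)-\epsilon\|-\|g_B(z)-\epsilon\|\big]\ge\frac{AW\alpha s}6\,\mathbb E\min\{Y,Y/2\},\tag{10}$$

where $Y=\|Bv\|/\mu(B)-\|\tilde Bv\|/\mu(\tilde B)$.

Choose a unit vector $e$ with $\langle e,\tilde Bv\rangle=\|\tilde Bv\|$. Then

$$\lambda\langle e,v\rangle=\|\tilde Bv\|-\langle e,\tilde Sv\rangle\ge\lambda\|v\|-2\|\tilde Sv\|,$$

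$$\|Bv\|\ge\langle e,Bv\rangle\ge\|\tilde Bv\|+\langle e,v\rangle-\|(I-P_1)v\|-\|P_0v\|.$$

Also $|\mu(B)-\mu(\tilde B)|\le\|P_1-P_0\|_F\le\sqrt{2M}$. Together these give $Y\ge\|v\|/\mu(\tilde B)-X/\Lambda$, where

$$X=\|(I-P_1)v\|+\|P_0v\|+\frac2\lambda\|\tilde Sv\|+\frac{\sqrt{2M}}\Lambda\|Bv\|.$$

**Step 4: taking expectations.** We have $\mathbb E\|\tilde S\|_F^2\le NM$. Independence and (9) then give

$$\mathbb E\|P_0v\|\le\kappa,\qquad\mathbb E\|\tilde Sv\|\le\kappa\sqrt N,\qquad\mathbb E\|Bv\|\le2(\lambda+1)+\kappa\sqrt N.$$

Since $\sqrt{2M}/\Lambda\le1/(64\sqrt N)$,

$$\mathbb EX\le\tfrac1{16}+\kappa+\tfrac1{32}+\big(\tfrac1{32}+3\kappa\big)\le\tfrac3{16}.$$

Furthermore, $\mathbb E\|\tilde B\|_F^2\le\Lambda^2$, so $\mathbb E\mu(\tilde B)\le2\Lambda$. By independence and Jensen's inequality,

$$\mathbb E\min\{Y,Y/2\}\ge\frac12\,\mathbb E\frac{\|v\|}{\mu(\tilde B)}-\frac{\mathbb EX}\Lambda\ge\frac1{4\Lambda}-\frac3{16\Lambda}=\frac1{16\Lambda}.$$

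Substituting into (10) and using $\Lambda\lesssim_K\sqrt{Nm}$ completes the proof. ∎

## 5 Examples of PGD Trajectories That Attain the Bound

### 5.1 A Quadratic Program That Visits Prescribed Points

The construction has a block $c$ of clock variables that reach their bounds one after another. The second difference of the clock is then a moving pulse. A second block $y$ follows this pulse through directions of our choice.

Fix integers $p,h\ge1$ with $(p+1)h\le k$, and put $\rho=1-1/(4k)$, so that $\rho^{2k}\ge\frac12$. For $c=(c_0,\dots,c_{p+1})$, define

$$(\Gamma c)_l=c_{l-1}-(1+\rho^h)c_l+\rho^hc_{l+1},\qquad l=1,\dots,p.$$

The absolute row and column sums of $\Gamma$ are at most $4$. Let $U$ be any matrix with $p$ orthonormal columns, and set $B=U\Gamma/16$. In the variables $x=(y,-c,\chi)$, we minimize

$$\frac{1-\rho}2\big(\|y\|^2+\|c\|^2\big)+\frac\rho2\|y-Bc\|^2+\mathbf 1^Tc+\frac{1+\rho}2\chi^2\tag{11}$$

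subject to $y\le h\mathbf 1$, $-c\le0$, and $\chi\le1$. The minimizer is $0$. Since $\|B\|\le1$, the extreme Hessian eigenvalues are $1\pm\rho$. Thus $\eta=1$, and the contraction factor is $\rho$.

Let $\phi(n)=(\rho^{-n}-1)/(1-\rho)$ for $n\in\mathbb Z$. We label the initial time $q=-k$ and start from $y=0$, $\chi=0$, and $c_l=\phi(lh+k)$.

**Lemma 2 (Moving pulse).** *The vectors $c^q$ and $v^q:=\Gamma c^q$ do not depend on $U$, and $y^{q+1}=\frac\rho{16}Uv^q$. Moreover:*

1. *$\|v^q\|_1\le2h$ for all $q$, and $\sum_q|v_l^q|\le2h^2$ for all $l$.*
2. *$\|v^q\|\ge h/8$ for $h/2\le q\le ph+h/2$.*
3. *$\|x^q\|\le4k\sqrt{p+2}$ for all $q$, and $x^q=0$ for $q>(p+2)h$.*
4. *If $h=1$, then $v^q=\mathbf e_q$ for $1\le q\le p$, and $x^{p+2}=0$.*

*Proof.* The coordinate $\chi$ stays at zero. We ignore the bound on $y$, since item 1 will show that it is never reached. The iteration is

$$y^{q+1}=\rho Bc^q,\qquad c^{q+1}=(\rho c^q-\mathbf 1+f^q)_+,\qquad f^q=\rho B^T(y^q-Bc^q).$$

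Define $\bar c^q_l=\phi(lh-q)$. Direct substitution gives $\bar c^{q+1}=\rho\bar c^q-\mathbf 1$ and $\Gamma\bar c^q=0$. In particular $f^{-k}=0$. Since $f^{q+1}=\rho B^TB(\rho c^q-c^{q+1})$, we have $\|f^{q+1}\|_\infty\le(1+\|f^q\|_\infty)/16$. Hence $\|f^q\|_\infty\le1$ throughout.

The vectors $\hat c^q=\bar c^q-B^Ty^q$ start at $c^{-k}$ and satisfy the unprojected recursion $\hat c^{q+1}=\rho\hat c^q-\mathbf 1+f^q$. Because $f^q\le\mathbf 1$, a nonpositive coordinate stays nonpositive. By induction $c^q=(\hat c^q)_+$, that is,

$$c^q=\Big(\bar c^q-\frac\rho{256}\Gamma^Tv^{q-1}\Big)_+,\qquad v^{-k-1}:=0.\tag{12}$$

This recursion does not involve $U$.

Let $\bar v^q=\Gamma\big((\bar c^q)_+\big)$ and $n=lh-q$. The entry $\bar v_l^q$ vanishes for $|n|\ge h$. It equals $\rho^h\phi(n+h)$ for $-h\le n\le0$, and $-\phi(n-h)$ for $0\le n\le h$. Each of these is a sum of $h-|n|$ powers of $\rho$ lying in $[\rho^h,1]$. Therefore

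$$\tfrac12(h-|lh-q|)_+\le\bar v_l^q\le(h-|lh-q|)_+.\tag{13}$$

In particular $\|\bar v^q\|_1\le h$ and $\sum_q\bar v_l^q\le h^2$. By (12), we have the entrywise inequality

$$|v^q-\bar v^q|\le\tfrac1{256}|\Gamma||\Gamma|^T|v^{q-1}|.$$

The matrix on the right has row and column sums at most $1/16$. Summing over $l$ and using induction gives the first bound of item 1. Summing over $q$ up to any finite time and maximizing over $l$ gives the second. It also follows that $\|v^q-\bar v^q\|_1\le h/8$. In the range of item 2, some entry of $\bar v^q$ is at least $h/4$ by (13), which proves that item.

The initial clock coordinates are at most $\phi(2k)\le4k$, and the distance to the optimum does not increase. For $q\ge(p+2)h$, all entries of $\bar c^q$ are at most $\phi(-h)\le-h/2$, while the correction in (12) has entries of size at most $h/64$. Thus $c^q=0$ and $y^{q+1}=0$. This proves item 3.

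For $h=1$, we have $\bar v^q=\mathbf e_q$ when $1\le q\le p$, and $\bar v^q=0$ otherwise. Suppose $v^{q-1}=\bar v^{q-1}$. The correction in (12) is then supported on $\{q-2,q-1,q\}$, where $\bar c^q\le0$. It can be positive only at $l=q-1$, where it is at most $1/128$ and $\bar c_l^q=-1$. The projection therefore removes it, so $c^q=(\bar c^q)_+$ and $v^q=\bar v^q$. In particular $c^{p+1}=0$, which proves item 4. ∎

The residuals of this run do not depend on $U$. We take $\epsilon_{\rm tol}$ below the smallest nonzero residual. The run then stops one step after reaching $0$, at a time $n\le(p+2)h+2$ that does not depend on $U$. Multiplying $b$, $u$, the initial point, and the tolerance by a positive constant rescales the whole run.

**Theorem 3 (Any data set fits in one path).** *Let $k\ge2$, and let $\Xi$ be any nonzero $D\times(k-1)$ matrix. There is a PGD run on a QP of the form (1), with $d=D+2k+1$ and $\rho=1-1/(4k)$, whose $k$-neighborhood path has radius $O(k^{3/2}\|\Xi\|)$. The first $D$ coordinates of the earliest $k-1$ points of this path are the columns of $\Xi$, in order.*

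*Proof.* By rescaling, assume $\|\Xi\|=1$. Take $h=1$ and $p=k-1$, and form $U$ by stacking $\Xi$ on $(I-\Xi^T\Xi)^{1/2}$. By Lemma 2, the collected path is $x^2,\dots,x^{k+2}$, and $y^{l+1}=\frac\rho{16}U\mathbf e_l$ for $1\le l\le k-1$. Rescale by $16/\rho$ and apply item 3. ∎

The columns of $\Xi$ may, for instance, be independent samples from any distribution. If they are orthonormal, their mean squared distance to any subspace of dimension at most $(k-1)/2$ is at least $1/2$. Theorem 1 then forces a radius of order $k^{3/2}$. The exponent $3/2$ is therefore optimal in both theorems.

### 5.2 The Generalization Gap of the Example

The vector-contraction step in [7] costs a factor $\sqrt d$, which a matching bound cannot afford. We avoid it by writing the Euclidean norm as a Gaussian average of absolute values.

**Lemma 3 (Uniform deviation).** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. in a Euclidean unit ball. There is a random variable $Z$ with $\mathbb EZ^2\lesssim1/N$ such that every vector-valued map $G(\zeta)=a_0+M\zeta+\sum_{\nu\ge1}a_\nu(w_\nu^T\zeta+b_\nu)_+$ satisfies*

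$$\Big|\frac1N\sum_i\|G(\zeta_i)\|-\mathbb E\|G(\zeta)\|\Big|\le Z\Big(\sum_{\nu\ge1}\|a_\nu\|\|w_\nu\|+2\|M\|_F\Big).$$

*Proof.* Let $Z$ be the supremum of the left side over scalar maps with $M=0$, $\|w_\nu\|=1$, and $\sum_{\nu\ge1}|a_\nu|\le1$. Clipping $b_\nu$ to $[-1,1]$ changes a neuron by a constant on the ball, which can be absorbed in $a_0$. Then $|G-a_0|\le2$, so clipping $a_0$ to $[-2,2]$ changes $|G|$ by a constant. We may therefore restrict the supremum to these bounded parameters.

Symmetrization and two applications of scalar contraction [10] give $\mathbb EZ\lesssim N^{-1/2}$. Since $|G|\le4$, the Efron–Stein inequality gives $\operatorname{Var}Z\lesssim1/N$.

By homogeneity, the deviation of any scalar map is at most $Z(\sum_\nu|a_\nu|\|w_\nu\|+\|M\|)$, because $w^T\zeta=(w^T\zeta+\|w\|)_+-\|w\|$ on the ball. For a vector-valued map, apply this to $\langle\xi,G\rangle$ with $\xi$ standard Gaussian. Averaging with the identity $\|a\|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,a\rangle|$ proves the claim. ∎

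**Theorem 4 (Matching family).** *Let $k\ge1$, $\gamma\in(0,1]$, and $r,s>0$. Define $m$ by (3), and let $D\ge m$ be an integer. For every sufficiently small tolerance there is a family with $d\lesssim D$, $\rho=1-1/(4k)$, radius at most $r$, and spread $s$ with parameters $(D,K)$, where $K\lesssim1$ and $\|\Pi x\|\lesssim s$. For all $N$, $A$, and $W$, it satisfies*

$$\mathbb E\sup_{g\in\mathcal G}\big|\mathcal E(g)-\widehat{\mathcal E}(g)\big|\lesssim\frac{AW\alpha s}{\sqrt{Nm}}+\frac{AW\sigma\sqrt d+d}{\sqrt N}.\tag{14}$$

*Proof.* **Step 1: the family.** Let $C_0\ge8$ be a large absolute constant, and suppose first that $m\ge C_0$. Take $p=\lfloor m/C_0\rfloor$ and $h=\lfloor k_\gamma/(8p)\rfloor$. Then $k_\gamma/16\le ph\le k_\gamma/8$ and $(p+1)h\le k$.

Split $\mathbb R^D$ into $p$ coordinate blocks of size at least $D/(2p)$. Draw the columns $U_l$ independently, each uniformly from the unit sphere of its block. Use the run for (11), and let $\Pi x=y$.

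At least $ph$ times $q$ satisfy item 2 of Lemma 2. The corresponding iterates $x^{q+1}$ have indices $j=n-q-1\le(p+2)h\le k_\gamma/2$. Since $k_\gamma(1-\gamma)\le1$, Bernoulli's inequality gives $\omega_j\ge1/(2k_\gamma)$ for these indices. Together with item 1, this shows that $\mathbb E\|y\|\asymp h$.

Rescale the run so that $\mathbb E\|y\|=s$. By item 1, there are deterministic coefficients $\beta_{jl}$ and a number $S\asymp s$ with

$$\Pi x_j=\sum_l\beta_{jl}U_l,\qquad\sum_l|\beta_{jl}|\le S,\qquad\sum_j\omega_j|\beta_{jl}|\lesssim\frac sp.\tag{15}$$

The second moment of $\Pi x$ is block diagonal, with norm at most $\frac{2p}D\max_l\sum_j\omega_j\beta_{jl}^2\lesssim s^2/D$. This proves (2). By item 3, the radius is

$$O\big(sk\sqrt p/h\big)=O\big(sp^{3/2}(k+1)/k_\gamma\big),$$

with constants independent of $C_0$. By (3), it is at most $r$ once $C_0$ is large enough.

If $m<C_0$, take instead $Q=\operatorname{diag}((1-\rho)I_D,1+\rho)$, optimum $(sU_1,0)$, and initial point $(sU_1,r)$. Here $U_1$ is uniform on the unit sphere, and all upper bounds equal $2(r+s)$. For a small tolerance this run has at least $k$ steps, and (2) and (15) hold with $p=1$.

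In both cases $p\asymp m$, and the coordinates of $x_j$ outside $\Pi x_j$ are deterministic. Multiplying $(Q,b)$ by a positive constant leaves the iterates unchanged. We choose it so that $\|\theta-\mathbb E\theta\|\le\delta:=\alpha s/\sqrt m$.

**Step 2: the gap.** For each $j$, the random vector

$$\zeta^{(j)}=\frac1{\sqrt3}\Big(\big(\sqrt{|\beta_{jl}|/S}\,U_l\big)_{l=1}^p,\ \frac{\epsilon_j}{\sqrt d},\ \frac{\theta-\mathbb E\theta}\delta\Big)$$

lies in the unit ball. For $\|w\|\le W$, let $w^{(l)}$ be the part of $w$ acting on block $l$. The quantity $w^Tz_j$ is an affine function of $\zeta^{(j)}$, and the norm $\Lambda_j(w)$ of its linear part satisfies

$$\Lambda_j(w)^2\le3\Big(\alpha^2S\sum_l|\beta_{jl}|\,\|w^{(l)}\|^2+W^2\sigma^2d+W^2\delta^2\Big).$$

Since $\sum_l\|w^{(l)}\|^2\le W^2$, the last bound in (15) yields

$$\sum_j\omega_j\Lambda_j(w)^2\lesssim W^2\big(\alpha^2s^2/m+\sigma^2d\big).\tag{16}$$

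The label $\epsilon_j$ is a linear function of $\zeta^{(j)}$ with Frobenius norm $\sqrt3\,d$, and $\psi$ is a difference of two rectifiers. Apply Lemma 3 to the $N$ copies of $\zeta^{(j)}$ to obtain $Z_j$. For every $g\in\mathcal G$,

$$\begin{aligned}
|\mathcal E(g)-\widehat{\mathcal E}(g)|&\le2\sum_j\omega_jZ_j\Big(\sum_\nu\|a_\nu\|\Lambda_j(w_\nu)+\sqrt3\,d\Big)\\
&\lesssim\Big(\sum_j\omega_jZ_j^2\Big)^{1/2}\Big(\frac{AW\alpha s}{\sqrt m}+AW\sigma\sqrt d+d\Big),
\end{aligned}$$

by Cauchy–Schwarz and (16). Taking expectations proves (14). ∎

**Corollary 1 (Sharp rate).** *Take the family of Theorem 4 with $D\ge C_Km$. Suppose Assumption 1 holds, $\sigma\sqrt{dm}\le\alpha s$, and $AW\alpha s\ge d\sqrt m$. Then, for every $N\ge1$,*

$$\mathbb E\Delta_N\asymp\frac{AW\alpha s}{\sqrt{Nm}}.$$

*Proof.* The first term dominates in (14), and Theorem 2 gives the reverse inequality. ∎

These conditions are compatible. They hold when $\sigma\sqrt{dm}\le\alpha s/32$, $R$ is a large constant multiple of $\alpha s$, $W=1/R$, $\|\tau\|\ge R$, and $A\ge6d\sqrt m\,R/(\alpha s)$.

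## 6 Discussion on the Value of Solver Iterates

Under the hypotheses of Theorem 2, a family with $r\lesssim s$ has $m\lesssim1$. This covers the natural situation in which the collected neighborhoods are no larger than the spread of the optima. For each such family, the lower bound of order $s/\sqrt N$ holds for all $k$ and $\gamma$. No finer treatment of dependence can then replace $N$ in [7] by a multiple of $N$ that grows with $k$.

A polynomial gain also requires the constraints. If the optimum is interior and no projection acts along the path, the vectors $x_j-x^*$ form a Krylov matrix of the symmetric matrix $I-\eta Q$. Beckermann and Townsend [2] show that this matrix is within relative spectral error $\varepsilon\in(0,1)$ of one of rank $O(\log(2k)\log(2/\varepsilon))$. Its norm is at most $\sqrt{k+1}\,\|x_k-x^*\|$. Using this in Step 1 proves Theorem 2 with $\log(2k)\log(2+kr/s)$ in place of $m$. In the example, it is the successive changes of the active set that produce new directions.

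The results have a specific scope. They concern the uniform gap studied in [7], with one admissible activation, bounded noise, and a fixed diffusion step. They do not bound the error of every learning algorithm, and they do not contradict the empirical gains of GLENS. The example is sharp in terms of the radius of the collected paths, and we make no such claim for the larger radius $r_k$ of the full neighborhood. Its randomness lies in $(Q,b)$, which is scaled so that the input $\theta$ varies little.

## 7 Conclusion

Up to constants, and under the stated scaling conditions, modeling the dependence among PGD iterates can multiply the number of runs in a generalization bound by at most the effective length (3). An explicit family of strongly convex box-constrained QPs attains this factor at low diffusion noise. The exponent $2/3$ comes from the sharp rate $p^{-3/2}$ at which PGD paths can be approximated by subspaces. It remains open whether the same gain is attained at higher noise levels, or for a single fixed QP with random initial guesses.
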